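# Minimum-Cost Circulations with Arbitrary Integer Data in $\tilde O(n^{3/2+\gamma})$ Parallel Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic parallel algorithm for the minimum-cost circulation problem with integer capacities and costs of any length. For every fixed $\gamma>0$, it solves the problem on an $n$-vertex network in $O(n^{3/2+\gamma})$ time, up to a factor polylogarithmic in the length of the input. It uses an EREW PRAM with a polynomial number of processors; the degree of the polynomial depends on $\gamma$. On dense networks this improves Orlin's bound of 1988, which is nearly linear in the number of arcs. If the capacities are at most $U$, the same algorithm also runs in $O(n^{1+\gamma}+\log U)$ time, up to the same factor, whatever the integer costs.

## 1 Terminology

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ arcs. We allow parallel arcs but not loops, and we assume $m\ge n\ge2$. Each arc $e$ has an integer *capacity* $u(e)\in[1,U]$ and an integer *cost* $c(e)\in[-C,C]$, where $C\ge1$. It also has a formal reverse $e^{-1}$ of cost $-c(e)$. The arcs and their reverses form the set $E^+$. Paths, walks and cycles use arcs of $E^+$.

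For a function $z$ on $E$, the *excess* of a vertex is its inflow minus its outflow. The *imbalance* $\|z\|$ is the sum of the absolute values of the excesses. We read a negative value on $e$ as flow on $e^{-1}$. Every $z$ has a *decomposition* into flows on simple paths and on at most $m$ simple cycles, all using arcs in the direction of $z$. The values of the paths sum to $\|z\|/2$. If $z$ consists of multiples of some number, the values can be taken to be such multiples.

A *pseudoflow* is an integer function $f$ with $0\le f\le u$. It is a *circulation* if $\|f\|=0$. The problem is to find a circulation minimizing $\sum_e c(e)f(e)$. The *residual capacities* are $u_f(e)=u(e)-f(e)$ and $u_f(e^{-1})=f(e)$. Given *prices* $p$ on the vertices, the *reduced cost* of an arc $a$ from $v$ to $w$ is $c_p(a)=c(a)+p(v)-p(w)$. A circulation $f$ is optimal if and only if there are prices with $c_p(a)\ge0$ whenever $u_f(a)>0$.

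Let $\beta=\lceil\log_2(2UC)\rceil$. Our model is the EREW PRAM with words of $O(\log(m\beta))$ bits. The notation $\tilde O$ hides powers of $\log(m\beta)$. A computation is *fast* if it takes $\tilde O(1)$ time on $(m\beta)^{O(1)}$ processors. Integer arithmetic, matrix powers, strong components, shortest paths and systems of difference constraints all have fast algorithms [12].

A *flow problem* asks for an integer function on the arcs of a graph that minimizes a linear cost, subject to lower and upper bounds on each value and each excess. It is *small* if its size and the magnitudes of its integer data are $(m\beta)^{O(1)}$. Chatterjee, Ghosh, Gurjar, Raj and Thierauf [5] proved that a maximum-weight perfect matching in a bipartite graph with polynomially bounded weights can be found in NC.

It follows that *small flow problems can be solved fast*. To see this, add a vertex to turn the bounds on excesses into bounds on arcs, shift the lower bounds to zero, and split the arcs into unit arcs. Give each vertex as many copies as its out-degree plus its required excess. Match each unit arc to a copy of its head if it is used, and to a copy of its tail otherwise.

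## 2 Perspective

Goldberg and Tarjan [7] devised their parallel blocking flow algorithm as a subroutine for minimum-cost circulations, which it computes in $O(n^2\log n\log(nC))$ time on $m$ processors. Vishkin [20] later reduced the number of processors. Goldberg and Tarjan compared their bound with that of Orlin [15], whose algorithm takes $O(m\log^3n)$ parallel arithmetic steps whatever the size of the data. On a dense network both bounds are at least quadratic in $n$.

Much better bounds are known when the numbers are short. Scaling combined with parallel matching gives time polynomial in $\log n$ and $\beta$ [13, 16]. For polynomially bounded data, an interior-point method gives $\tilde O(\sqrt n)$ time with little work [4]. For long numbers, Karczmarz and Pilarski [11] recently attained Orlin's time bound with far less work, in the case of maximum flow. We know of no improvement in Orlin's bound itself for minimum-cost circulations with unrestricted data.

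There is a limit to what can be expected. The maximum flow problem is P-complete [9], and a time bound of $n^{1-\gamma}$ would imply a polynomial speedup for the evaluation of arbitrary circuits (see [11]). The question is thus whether the parallel time must grow with the number of arcs or only with the number of vertices.

We obtain a bound of $\tilde O(n^{3/2+\gamma})$ for integer data and any fixed $\gamma>0$, using polynomially many processors. The algorithm fills a table whose rows are precisions for the flow and whose columns are precisions for the prices. Section 3 shows how to fill a cell from nearby cells. Section 4 shows how to skip rows by predicting which arcs are saturated at the optimum, using an on-line learning algorithm that makes only about $n$ mistakes. Section 5 shows how to skip all but about $n$ columns. A wrong prediction may not be exposed until many columns later. Section 6 limits the cost of this delay to about $\sqrt n$ steps per mistake.

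Several ingredients come from earlier work:

- Lemma 3.1 is a proximity argument of the kind used by Tardos [17], Orlin [15], and Goldberg and Tarjan [8]. Our clusters are related to Orlin's components of abundant arcs. Costs and capacities are both scaled in [1].
- Lemma 4.3 adapts the sampling of Thorup and Zwick [18] and of Baswana and Sen [3].
- The predictor uses the matrix updates of Tsuda, Rätsch and Warmuth [19]. Hazan, Kale and Shalev-Shwartz [10] used such updates to learn a linear order, which corresponds to the case of zero costs.
- The weight doubling in Section 5 follows [2, 14].

Predictions have also been used to warm-start matching algorithms [6]. There they are learned from other instances; ours are learned from the instance being solved.

## 3 The Method of Cells

Fix an integer $k\ge1$; all constants may depend on $k$. Let $P=(10m)^{k+3}$. Let $I$ and $J$ be the least positive integers with $P^I\ge U$ and $P^J\ge C$. For integers $i$ and $j$ define
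$$\Delta_i=P^{I-i},\qquad \delta_i=\lfloor\Delta_i\rfloor+1,\qquad \epsilon_j=P^{J-j}.$$
We also allow $j=\infty$, with $\epsilon_\infty=0$ and $\infty-1=\infty$. An integer exceeds $\Delta_i$ exactly when it is at least $\delta_i$. Rounding an integer toward zero to a multiple of $\delta_i$ changes it by at most $\Delta_i$.

A pseudoflow $f$ and prices $p$ *solve the cell* $(i,j)$, in *row* $i$ and *column* $j$, if
$$\|f\|\le\Delta_i,\qquad\text{and}\qquad c_p(a)\ge-\epsilon_j\ \text{ whenever }u_f(a)>\Delta_i .$$
A solution remains one if $i$ or $j$ is decreased. The zero flow solves all cells with $i\le0$ or $j\le0$. By integrality, all rows beyond $I$ are equivalent, and a solution of $(I+1,\infty)$ is an optimal circulation.

Given $f$ and a cell, a shortest path computation decides whether suitable prices exist. We always store prices obtained in this way, which keeps their length polynomial.

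For the analysis we fix one optimal solution. Number the arcs from 1 to $m$, and *perturb* the cost of arc $t$ by adding $2^{-t}$. Let $f^*$ be an optimal circulation for the perturbed costs. The cost of a simple cycle changes by less than 1, so $f^*$ is also optimal for $c$. Let $p^*$ be prices that prove this. The pair $(f^*,p^*)$ solves every cell.

The *$(i,j)$-graph* of $(f,p)$ consists of the arcs $a\in E^+$ with $u_f(a)>\Delta_i$ and $c_p(a)\le\epsilon_j$. Its strong components are the *$(i,j)$-clusters* of $(f,p)$. They can only merge as $i$ increases or $j$ decreases. The clusters of $(f^*,p^*)$ are called *true*. Our first lemma says that two solutions of a cell have nearly the same prices within clusters and nearly the same flow between them.

**Lemma 3.1** Suppose $(f,p)$ and $(g,q)$ both solve $(i,j)$.

(a) If $e$ joins different $(i,j-1)$-clusters of $(f,p)$, then $|f(e)-g(e)|\le\Delta_{i-1}$.

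(b) The pair $(g,p)$ solves $(i-1,j-1)$.

(c) Each $(i-1,j)$-cluster of $(g,q)$ lies within an $(i,j-1)$-cluster of $(f,p)$, and $p-q$ varies on the former by at most $\epsilon_{j-1}$.

*Proof:* Write $\Delta=\Delta_i$ and $\epsilon=\epsilon_j$. Call $e$ and $e^{-1}$ *disputed* if $|f(e)-g(e)|>(m+1)\Delta$. The paths in a decomposition of $g-f$ have total value at most $\Delta$. Hence a disputed arc or its reverse lies on a cycle of value more than $\Delta$. Each arc $a$ of this cycle has $u_f(a)>\Delta$ and $u_g(a^{-1})>\Delta$, so $c_p(a)\ge-\epsilon$ and $c_q(a)\le\epsilon$. The cycle therefore costs at most $n\epsilon$, and $c_p(a)\le2n\epsilon$ for each of its arcs. Thus a disputed arc has $|c_p|\le2n\epsilon$ and has both ends in one $(i,j-1)$-cluster of $(f,p)$. This proves (a).

If $u_g(a)>\Delta_{i-1}$, then either $u_f(a)>\Delta$ or $a$ is disputed. In both cases $c_p(a)\ge-2n\epsilon$. This proves (b).

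Consider a simple cycle in the $(i-1,j)$-graph of $(g,q)$. It costs at most $n\epsilon$, and its arcs have $c_p\ge-2n\epsilon$, so they have $c_p\le3n^2\epsilon$. Each of them is therefore disputed or in the $(i,j-1)$-graph of $(f,p)$, and the cycle lies within one $(i,j-1)$-cluster of $(f,p)$. Also $|c_p-c_q|\le4n^2\epsilon$ on each of its arcs. Summing along paths gives (c), since $4n^3\le P$. ∎

The next lemma is the basic way of filling a cell. One given solution supplies approximate prices, and the other supplies an approximate flow.

**Lemma 3.2** Let $d\ge 1$ be a constant. From solutions $(f,p)$ of $(i,j-d)$ and $(g,q)$ of $(i-d,j)$, where $j\le J$, a solution of $(i,j)$ can be found fast. If in addition all costs are multiples of $\epsilon_j$ and $(g,q)$ solves $(i-d,\infty)$, then a solution of $(i,\infty)$ can be found fast.

*Proof:* Write $\delta=\delta_i$, $\epsilon=\epsilon_j$ and $K=P^{d+1}$. In the first case let $c'(a)=0$ if $|c_q(a)|\le\epsilon$, and otherwise let $c'(a)$ be $c_q(a)$ rounded toward zero to a multiple of $\epsilon$. In the second case take the prices $q$ to be multiples of $\epsilon$, and let $c'=c_q$. In both cases $c'(a)\ge0$ whenever $u_g(a)>\Delta_{i-d}$.

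Consider the problem of minimizing $\sum_e c'(e)z(e)$ over integer $z$ such that $\|z\|=0$ and $h=f+\delta z$ is a pseudoflow. For an optimal $z$ there are prices $r$ with $c'_r(a)\ge0$ whenever $u_h(a)\ge\delta$. Since $\|h\|=\|f\|$, the pair $(h,q+r)$ is the desired solution. It remains to make the problem small.

Obtain $g^\circ$ from $g$ by saturating every arc $a\in E^+$ with $c'(a)<0$. This changes each value by at most $\Delta_{i-d}$. Let $z^\circ$ be $(g^\circ-f)/\delta$ rounded toward zero. Then $z^\circ$ obeys the arc bounds of the problem, it cannot be increased along any arc with $c'<0$, and $\|z^\circ\|\le K$. Let $z$ be an optimum nearest to $z^\circ$. A cycle in a decomposition of $z-z^\circ$ would have nonnegative cost and could be removed. So there is none, and $|z-z^\circ|\le K$ on every arc.

Let $p'$ be $p-q$ rounded down to multiples of $\epsilon$. Every arc with $u_f(a)\ge\delta$ has $c'_{p'}(a)\ge c_p(a)-2\epsilon\ge-K\epsilon$. Each cycle in a decomposition of $z$ consists of such arcs and has nonpositive cost. Hence $z$ vanishes on every arc with $|c'_{p'}|>nK\epsilon$.

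Impose these two restrictions on $z$, take $z-z^\circ$ as the unknown on the remaining arcs, and use the costs $c'_{p'}/\epsilon$. The resulting flow problem is small. ∎

Both methods of skipping cells need to assemble prices from pieces.

**Lemma 3.3** Suppose we are given a partition of $V$, prices $p$, and a pseudoflow $h$. Suppose $p-p^*$ varies by at most $\epsilon_j$ on each part, and $|h-f^*|\le\Delta_i$ on each arc joining different parts. Then we can find fast prices $r$ such that $r-p$ is constant on each part and $(f^*,r)$ solves $(i-1,j)$.

*Proof:* Choose the constants so that $c_r(a)\ge-\epsilon_j$ for each arc $a$ that joins different parts and has $u_h(a)>\Delta_i$. This is a system of difference constraints. All these arcs have $u_{f^*}(a)>0$, so constants that make $0\le r-p^*\le\epsilon_j$ satisfy it.

Take any solution of the system, and suppose $u_{f^*}(a)>\Delta_{i-1}$. If $a$ joins different parts, it is one of the constrained arcs. Otherwise $c_r(a)=c_p(a)\ge c_{p^*}(a)-\epsilon_j\ge-\epsilon_j$. ∎

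To *project* a pseudoflow using prices $r$ and column $j$, empty each arc $e\in E$ with $c_r(e)>\epsilon_j$ and saturate each with $c_r(e)<-\epsilon_j$. The other arcs are *free* and keep their flow. If $(f,r)$ solves $(i,j)$, then projection changes each value of $f$ by at most $\Delta_i$, and the result has imbalance at most $3m\Delta_i$.

## 4 Skipping Rows

Call an arc $e$ *high* if $f^*(e)>u(e)/2$ and *low* otherwise. A *prediction* guesses for every arc whether it is high or low.

If $e$ joins different true $(i,j)$-clusters, then $f^*(e)$ is within $\Delta_i$ of $u(e)$ if $e$ is high, and within $\Delta_i$ of 0 if $e$ is low. Otherwise both $e$ and $e^{-1}$ would be in the $(i,j)$-graph of $(f^*,p^*)$. A good prediction therefore lets us pass over a range of rows in which no true clusters merge.

**Lemma 4.1** Let $(f,p)$ solve $(i,j)$, and let $i'>i$. Suppose that for some $j'\ge j$ the true $(i-3,j')$-clusters are the same as the true $(i',j')$-clusters. Suppose we are given a prediction that is right on every arc of capacity more than $\Delta_{i'}$ joining two of these clusters. Then a solution of $(i'-2,j-3)$ can be found fast.

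*Proof:* Partition $V$ into the $(i-2,j-1)$-clusters of $(f,p)$, and call an arc *crossing* if it joins different parts. By Lemma 3.1(c), each true $(i-3,j')$-cluster lies within a part, and $p-p^*$ varies by at most $\epsilon_{j-2}$ on each part.

Let $h$ saturate the arcs predicted to be high and leave the others empty. Then $|h-f^*|\le\Delta_{i'}$ on crossing arcs. Lemma 3.3 gives prices $r$ such that $(f^*,r)$ solves $(i'-1,j-2)$. By Lemma 3.1(b), $(f,r)$ solves $(i-1,j-3)$.

Project $f$ and $h$ using $r$ and $j-3$, obtaining $f^\circ$ and $h^\circ$. Write $\Delta=\Delta_{i-1}$ and $\delta=\delta_{i-1}$. Then $\|f^\circ\|\le3m\Delta$, and $|h^\circ-f^*|\le\Delta_{i'-1}$ on crossing arcs.

Contract the parts. In the contracted graph $h^\circ$ has imbalance at most $\Delta_{i'-2}\le\Delta$, so $w=f^\circ-h^\circ$ has imbalance at most $4m\Delta$. Round $w$ toward zero to multiples of $\delta$, and delete the paths of a decomposition. This shows that there is an integer function $z$ on the crossing arcs with the following properties: it has imbalance zero in the contracted graph, $\delta z$ lies between $0$ and $w$, and $|\delta z-w|\le4m\Delta$. Find such a $z$. After translation by the rounded value of $w/\delta$, this is a small flow problem.

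Let $g=h^\circ+\delta z$ on crossing arcs and $g=f^\circ$ elsewhere. Then $g$ is a pseudoflow, it agrees with $f^\circ$ on the arcs that are not free, and
$$\|g\|\le(3m+8m^2)\Delta\le\Delta_{i-2}.$$
Each part has the same total excess under $g$ as under $h^\circ$.

Each part is strongly connected by arcs of the $(i-2,j-1)$-graph of $(f,p)$. These arcs are free, because $c_r=c_p$ within a part, and their residual capacities still exceed $\Delta_{i-2}$. Choose a root in each part. Using these arcs, send all positive excess to the root along an in-tree, and cancel all negative excess from the root along an out-tree. No arc receives more than $\|g\|$ units. The result has imbalance at most $\Delta_{i'-2}$, and with prices $r$ it solves $(i'-2,j-3)$. ∎

Solutions also correct predictions. A solution $(f,p)$ of $(i,j)$ *certifies* $e$ if $e$ joins different $(i-1,j-1)$-clusters of $(f,p)$ and $|f(e)-u(e)/2|>\Delta_{i-2}$.

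**Lemma 4.2** A certified arc $e$ is high if and only if $f(e)>u(e)/2$. Every solution of $(i,j)$ certifies every arc of capacity more than $\Delta_{i-3}$ that joins different true $(i,j-2)$-clusters.

*Proof:* By Lemma 3.1(a), $|f-f^*|\le\Delta_{i-2}$ on arcs joining different $(i-1,j-1)$-clusters of $(f,p)$. This gives the first statement. An arc as in the second statement joins two such clusters, by Lemma 3.1(c). It satisfies $|f(e)-u(e)/2|\ge u(e)/2-\Delta_i-\Delta_{i-2}>\Delta_{i-2}$. ∎

Correcting a prediction one arc at a time could take $m$ corrections. To do better we show that the signs of all reduced costs are determined by a little information at each vertex. Given costs and prices, define the *height* of a walk to be the largest value of $|c_p|$ on its arcs, or 0 if it is empty.

**Lemma 4.3** There is a number $s=O(n^{1/k}\log n)$ with the following property. For any costs $c$ and prices $p$, each vertex can be assigned at most $s$ walks that start there and have at most $k$ arcs each. For every arc $a=(v,w)$, some walk of $v$ and some walk of $w$ end at the same vertex and both have height at most $|c_p(a)|$.

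*Proof:* Let $V_0=V$ and $V_k=\emptyset$. For $0<t<k$, form $V_t$ by keeping each member of $V_{t-1}$ independently with probability $n^{-1/k}$.

For each $v$ and each $t<k$, list the members of $V_t$ that $v$ can reach by a walk of at most $t+1$ arcs. Order them by the least height of such a walk, breaking ties by a fixed rule. Assign to $v$ such a walk of least height for each vertex on the list that precedes all listed members of $V_{t+1}$. For $t<k-1$ the number of these vertices has a geometric tail, and $|V_{k-1}|$ is binomial with mean $n^{1/k}$. So with positive probability every list contributes $O(n^{1/k}\log n)$ walks.

Given $a$, consider only walks of height at most $|c_p(a)|$. Let $t$ be the largest index for which an end of $a$ reaches some $x\in V_t$ within $t$ arcs; the index 0 qualifies. Both ends reach $x$ within $t+1$ arcs, and neither reaches $V_{t+1}$ within $t+1$ arcs. Hence both are assigned suitable walks to $x$. ∎

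A *predictor* maintains a prediction. To *correct* it is to name an arc on which the current prediction is wrong.

**Lemma 4.4** There is a deterministic predictor that can be corrected at most $M=\tilde O(n^{1+2/k})$ times, however the arcs are chosen. Its initialization and each of its updates are fast.

*Proof:* We first express the answers as signs. Take optimal prices for the perturbed costs that are shortest path distances, and hence multiples of $2^{-m}$. No simple cycle has perturbed cost zero, apart from an arc with its own reverse, so the arcs of zero reduced cost form a forest. Any other arc is low exactly when its reduced cost is positive. By shifting prices along the forest in steps of $2^{-m}/n$, we can give each forest arc either sign without changing any other sign.

Multiply by $n2^m$. We obtain known integer costs $\hat c$ and unknown integer prices $p$, each of $O(m+\beta)$ bits, such that $\hat c_p(e)>0$ for low arcs and $\hat c_p(e)<0$ for high arcs.

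Apply Lemma 4.3 to $\hat c$ and $p$. A nonempty walk from $v$ to $x$ with cost $\alpha$ and height $H$ satisfies $|p(x)-p(v)-\alpha|\le kH$. Let $\sigma\ge1/4$ be the largest power of two not exceeding $H/4$. Then $p(x)-p(v)$ lies between two consecutive numbers of the form $\alpha+\ell\sigma$, where $\ell$ is an integer and $|\ell|\le8k+1$. Call these the *lower* and *upper bounds* of the walk. For an empty walk both bounds are 0. All possible bounds lie in a set $T$ of polynomial size that can be listed without knowing $p$.

For $e=(v,w)$ and any $x$,
$$\hat c_p(e)=\hat c(e)-\bigl(p(x)-p(v)\bigr)+\bigl(p(x)-p(w)\bigr).$$
Thus $e$ is low if and only if some walk of $v$ with upper bound $\tau$ and some walk of $w$ with lower bound $\tau'$ end at the same vertex and satisfy
$$\tau'>\tau-\hat c(e).\tag{1}$$
Indeed, $\hat c(e)-\tau+\tau'$ never exceeds $\hat c_p(e)$, and for the walks provided by Lemma 4.3 it falls short by at most $|\hat c_p(e)|/2$.

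We next express (1) by a graph of small degree. Build a balanced binary tree with $\lambda=O(\log|T|)$ levels on the sorted set $T$, and identify each node with its interval of leaves. Fix $e$. For a node $X$ let $Y(X)=\{\tau'\in T:\tau'>\max X-\hat c(e)\}$. Remove from $Y(X)$ the corresponding set for the parent of $X$, if there is one. What remains is an interval, and so is a union of at most $2\lambda$ nodes $Y$. Form the pair $(X,Y)$ for each of them.

The intervals that remain for different nodes $X$ on one level are disjoint. So each node occurs at most $\rho=2\lambda$ times in each position of a pair. Moreover, (1) holds if and only if $\tau\in X$ and $\tau'\in Y$ for some pair. For the forward direction, take $X$ to be the highest ancestor of $\tau$ with $\tau'\in Y(X)$.

A *feature* of $v$ is a tuple $(v,x,X,\text{upper})$ or $(v,x,X,\text{lower})$. It is *present* if some walk of $v$ ends at $x$ and has the indicated bound in $X$. Let $F$ be the total number of features, and let $y\in\{0,1\}^F$ indicate those present. Each vertex has at most $s'=2s\lambda$ present features.

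For $e=(v,w)$, let $A_e$ be the adjacency matrix of the graph that joins $(v,x,X,\text{upper})$ to $(w,x,Y,\text{lower})$ for every $x$ and every pair $(X,Y)$. Let $\Pi_e$ be the diagonal projection onto the features of $v$ and $w$. Then
$$A_e^2\preceq\rho^2\Pi_e,\qquad y^{\mathsf T}\Pi_ey\le2s',$$
and $y^{\mathsf T}A_ey$ is at least 2 if $e$ is low and is 0 if $e$ is high.

The predictor keeps a symmetric matrix $S$, initially $-\lceil\ln F\rceil$ times the identity. It computes $\operatorname{tr}(A_e\exp S)$ to within $1/2$, and predicts that $e$ is low if the result exceeds 1. Let $\eta=1/(32\rho^2s')$ and $\kappa=4\eta^2\rho^2$. When corrected on $e$, the predictor adds $R=\pm\eta A_e-\kappa\Pi_e$ to $S$, with the plus sign if $e$ is low.

The eigenvalues of $R$ lie in $[-1,1]$, and $R^2\preceq2\eta^2A_e^2+2\kappa^2\Pi_e\preceq\kappa\Pi_e$. Hence
$$\exp R\preceq \mathrm{Id}+R+R^2\preceq\mathrm{Id}\pm\eta A_e.$$
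Let $\Phi=\operatorname{tr}\exp S-y^{\mathsf T}Sy$. By the Golden–Thompson inequality $\operatorname{tr}\exp(S+R)\le\operatorname{tr}(\exp S\exp R)$, a correction changes $\Phi$ by at most
$$\pm\eta\bigl(\operatorname{tr}(A_e\exp S)-y^{\mathsf T}A_ey\bigr)+2s'\kappa\le-\eta/2+\eta/4=-\eta/4.$$

Let $\nu=y^{\mathsf T}y\le ns'$. Initially $\Phi\le1+\nu\lceil\ln F\rceil$. If $\theta$ is the largest eigenvalue of $S$, then $\Phi\ge\exp\theta-\nu\theta\ge-\nu\ln\nu$. So there are $O(ns'\eta^{-1}\log F)=\tilde O(n^{1+2/k})$ corrections.

The norm of $S$ remains polynomially bounded. Polynomially many terms of the Taylor series therefore give the traces to the required accuracy, and they can be evaluated fast in exact arithmetic. ∎

## 5 Skipping Columns

To skip columns we need precise estimates of the differences of $p^*$ within a cluster. The cost of an arc in the cluster is one such estimate, but the $m$ arcs may become inaccurate in $m$ different columns. We use weighted medians instead, which become inaccurate in only about $n$ columns altogether.

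Let $W$ be the set of costs of walks with at most $k$ arcs, and let $N=|W|\le(2m+1)^k$. Note that $nN\le P$. A *label* of $v$ is a pair $(v,\alpha)$ with $\alpha\in W$. Its *position* is $p^*(v)+\alpha$; positions are not known to the algorithm. Each label has a *weight*, initially $1/N$.

A solution $(f,p)$ of $(i,j)$ *witnesses* $(a,j)$ if $a$ belongs to its $(i-1,j-1)$-graph and has both ends in one $(i-1,j-1)$-cluster. By Lemma 3.1(c), this implies $|c_{p^*}(a)|\le2\epsilon_{j-2}$.

For $a=(v,w)$, let $H(a,j)$ be the bipartite graph that joins $(v,\alpha)$ to $(w,\alpha')$ whenever $|\alpha-\alpha'-c(a)|\le\epsilon_{j-3}$. The positions of these two labels differ by
$$(\alpha-\alpha')-\bigl(p^*(w)-p^*(v)\bigr)=\bigl(\alpha-\alpha'-c(a)\bigr)+c_{p^*}(a).\tag{2}$$

Consider a maximum fractional matching in $H(a,j)$, with the weights as vertex capacities. Finding it is a small flow problem after multiplication by $N$. A witnessed pair $(a,j)$ is *deficient* if the matching has value less than 1. In that case a minimum cut gives a vertex cover of weight less than 1. A *doubling* doubles the weights of the labels in this cover.

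**Lemma 5.1** The number of doublings and the total weight are both $\tilde O(n^{1+1/k})$.

*Proof:* Apply Lemma 4.3 to $c$ and $p^*$. Call $(v,\alpha)$ *good* if $\alpha$ is the cost of a walk of $v$. There are at most $ns$ good labels. The ends of any arc $a$ have good labels whose positions differ by at most $2k|c_{p^*}(a)|$. If $(a,j)$ is witnessed, (2) shows that these two labels are adjacent in $H(a,j)$.

So each doubling doubles a good label of weight less than 1. This happens at most $ns(1+\log_2N)$ times. The total weight starts at $n$, and each doubling adds less than 1. ∎

The following definitions are used only in the analysis. They refer to the *final* weights, those after the last doubling of an execution.

Sort all labels by position, and cut the list wherever consecutive positions differ by more than $\epsilon_t$. Call the pieces *$t$-groups*. Each has diameter at most $nN\epsilon_t\le\epsilon_{t-1}$. A label is *shed* in column $t$ if its $t$-group has at most half as many labels as its $(t-1)$-group. A label is shed at most $\log_2(nN)$ times. If two labels share a $(t-1)$-group but not a $t$-group, one of them is shed in column $t$.

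Let $\omega(t)$ be the total final weight of the labels shed in column $t$. Call column $t$ *critical* if $\lfloor2\sum_{t'\le t}\omega(t')\rfloor$ increases at $t$. Over an interval containing no critical column, $\omega$ sums to less than $1/2$. By Lemma 5.1, there is a bound $L=\tilde O(n^{1+1/k})$ on both the number of doublings and the number of critical columns.

**Lemma 5.2** Let $(f,p)$ solve $(i,j)$, and let $(g,q)$ solve $(i-10,j')$, where $j<j'\le J$. Suppose no pair witnessed by $(f,p)$ is deficient, and no column in $[j-3,j'+1]$ is critical. Then a solution of $(i-4,j'-2)$ can be found fast.

*Proof:* Let $(a,j)$ be witnessed by $(f,p)$, where $a=(v,w)$. Take a fractional matching of value at least 1 in $H(a,j)$. Estimate $p^*(w)-p^*(v)$ by a median of $\alpha-\alpha'$ over the edges, weighted by the matching.

By (2), the ends of each edge are within $\epsilon_{j-4}$ of each other, so they share a $(j-4)$-group. Unless one of them is shed in $[j-3,j'+1]$, they also share a $(j'+1)$-group, and then $\alpha-\alpha'$ is within $\epsilon_{j'}$ of $p^*(w)-p^*(v)$. Current weights never exceed final weights, so the exceptional edges have total value less than $1/2$. The median is therefore accurate to within $\epsilon_{j'}$.

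Partition $V$ into the $(i-1,j-1)$-clusters of $(f,p)$, and add up the estimates along a spanning tree of each. This gives prices whose difference from $p^*$ varies by at most $\epsilon_{j'-1}$ on each part. By Lemma 3.1(a), $|f-f^*|\le\Delta_{i-2}$ between parts. Lemma 3.3 gives prices $r$ such that $(f^*,r)$ solves $(i-3,j'-1)$. By Lemma 3.1(b), $(g,r)$ solves $(i-11,j'-2)$.

Let $f^\circ$ and $g^\circ$ be the projections of $f^*$ and $g$ using $r$ and $j'-2$; only $g^\circ$ is computed. Their imbalances are at most $2m\Delta_{i-3}$ and $3m\Delta_{i-11}$. Delete the cycles from a decomposition of $f^\circ-g^\circ$, and round the rest toward zero to multiples of $\delta=\delta_{i-3}$. This shows that there is an integer function $z$, supported on the free arcs and bounded in magnitude by $P^9$, such that $g^\circ+\delta z$ is a pseudoflow whose excesses are all at most $4m\Delta_{i-3}$ in magnitude.

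Finding such a $z$ is a small flow problem. With prices $r$, the resulting pseudoflow solves $(i-4,j'-2)$. ∎

## 6 A Parallel Implementation

The algorithm keeps the label weights, a *main predictor* for the costs $c$, and a table that holds at most one solution for each cell with $j\le J$. Only indices within a constant distance of $[0,I+1]\times[0,J]$ are ever used. For the analysis we regard all cells with $i\le0$ or $j\le0$ as filled, and all rows beyond $I+1$ as copies of row $I+1$. To *enter* a pseudoflow is to store it, with prices, in every empty cell that it solves.

The hypotheses of Lemmas 4.1 and 5.2 cannot be tested, but their conclusions can. We therefore run their procedures regardless, within their resource bounds, and keep only results that pass the test.

Two difficulties remain. Each use of Lemma 4.1 loses three columns. Also, a wrong prediction can prevent its use in one column and be certified only in a much later one. We handle both by solving rounded problems exactly, since in column $\infty$ there is neither loss nor delay.

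For $1\le j\le J$, let $c^j$ be $c$ rounded toward zero to multiples of $\epsilon_j$. Thus $c^J=c$. Sections 3 and 4 apply to each $c^j$, with its own optimal solution and true clusters. A solution of $(i,\infty)$ for $c^j$ solves $(i,j)$ for $c$. A solution of $(i,j-20)$ for $c$ solves $(i,j-21)$ for $c^j$.

Each column $j$ has an *anchor*, consisting of a row $i$, a solution of $(i,\infty)$ for $c^j$, and a predictor for $c^j$. The anchor is *finished* when its row is $I+1$. One execution of Steps 2 through 5 below is a *pulse*.

**Step 1** (initialize). Enter the zero flow. Put every anchor in row 0 with the zero flow. Initialize the predictors and the weights.

**Step 2** (fill cells). In parallel, apply Lemma 3.2 with $d=10$, Lemma 4.1 with the main predictor, and Lemma 5.2 to all stored solutions and all choices of indices. Enter the results.

**Step 3** (advance anchors). In parallel, do the following for each unfinished anchor, say in row $i$ of column $j$, for which cell $(i+10,j-20)$ is filled. Use the costs $c^j$.

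1. Apply the second part of Lemma 3.2 with $d=21$ to obtain a solution of $(i+10,\infty)$.
2. If this solution certifies an arc on which the anchor's predictor is wrong, correct the predictor on one such arc.
3. Apply Lemma 4.1 to this solution for every $i'$, using the anchor's current prediction.
4. Move the anchor to the greatest row $t\le I+1$ such that one of the pseudoflows obtained solves $(t,\infty)$. Keep that pseudoflow, and also enter it in the table for $c$.

**Step 4** (learn). If a solution in the table certifies an arc on which the main predictor is wrong, correct the predictor on one such arc. If a solution in the table witnesses a deficient pair, perform one doubling.

**Step 5** (loop). If the anchor of column $J$ is finished, output its pseudoflow. Otherwise go to Step 2.

Each pulse is fast, and the output is an optimal circulation. By Lemma 4.2 every correction is valid, so each predictor is corrected at most $M$ times. It remains to count the pulses. We begin with the anchors.

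**Lemma 6.1** Each anchor advances at most $2n+M+1$ times.

*Proof:* Work with the anchor's costs and with true clusters in column $\infty$. Consider an advance that is followed by another. Let $t$ be the row reached by Lemma 3.2, and let $t'\ge t$ be the row to which the anchor moves.

The hypothesis of Lemma 4.1 must fail for $i=t$ and $i'=t'+3$. So one of two things happens:

- the true clusters change between rows $t-3$ and $t'+10$; or
- the prediction is wrong on an arc of capacity more than $\Delta_{t'+3}$ that joins different true $(t'+10,\infty)$-clusters.

In the second case, Lemma 4.2 shows that the next advance corrects the predictor. As for the first case, the true clusters change at most $n-1$ times. Each change is counted by at most two advances, since the next value of $t$ is $t'+10$. ∎

Let $B=\lceil\sqrt L\,\rceil$. Divide $[0,J]$ into at most $L/B+1$ consecutive intervals that share their endpoints, each with at most $B$ critical columns in its interior. Each interval $[j^-,j^+]$ defines a *stage* of the execution. The first stage begins after Step 1, and each later stage begins when the preceding one ends. A stage ends as soon as the anchor of column $j^+$ is finished. Throughout the stage, all cells in columns up to $j^-$ are filled.

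Fix a stage; "the anchor" now means that of column $j^+$. Call row $i$ *critical* if $i=0$ or if the true $(i,j^+-2)$-clusters differ from the true $(i-1,j^+-2)$-clusters. There are at most $n$ critical rows. Divide the stage into *epochs* by ending an epoch after each pulse that corrects the main predictor.

Fix an epoch. Let $i^*$ be the least row such that the main prediction is wrong on some arc of capacity more than $\Delta_{i^*}$ that joins different true $(i^*+3,j^+-2)$-clusters. Let $i^*=\infty$ if there is no such row. By Lemma 4.2, the epoch ends with the first pulse after which cell $(i^*+3,j^+)$ is filled, if not earlier. Hence the anchor is in a row less than $i^*+3$ at the start of every pulse of the epoch, except possibly the first.

*Mark* the critical rows, all rows from $i^*$ on, the critical columns, and the columns $j^-$ and $j^+$. Call a row or column *slow* if it is within distance 20 of a marked one. Let $\phi(i)$ be the number of slow rows up to $i$, and let $\psi(j)$ be the number of slow columns up to $j$. The *rank* of cell $(i,j)$ is $\phi(i)+\psi(j)$. Call a pulse *clean* if it performs no doubling; no witnessed pair is deficient at the start of such a pulse.

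**Lemma 6.2** Let $j\le j^+-5$. Suppose that at the start of a clean pulse of the epoch, all cells in columns up to $j^+-2$ of rank less than that of $(i,j)$ are filled. Then $(i,j)$ is filled by the end of the pulse.

*Proof:* We may assume $1\le i\le I+1$ and $j>j^-$. There are three cases.

*Case 1: no row in $[i-10,i+5]$ is marked.* Let $i_0$ be the last marked row before $i$. The seven rows $i_0+4,\dots,i_0+10$ are slow, so cell $(i_0+3,j+3)$ has smaller rank than $(i,j)$ and is filled. The true clusters in column $j^+-2$ are the same in rows $i_0$ through $i+5$. Since $i+2<i^*$, the prediction is right on every arc of capacity more than $\Delta_{i+2}$ joining two of them. Lemma 4.1, with $i'=i+2$ and $j'=j^+-2$, fills $(i,j)$.

In the remaining cases some row in $[i-10,i+5]$ is marked, so rows $i-10,\dots,i$ are slow.

*Case 2: some column in $[j-10,j+3]$ is marked.* Then columns $j-10,\dots,j$ are slow. Cells $(i,j-10)$ and $(i-10,j)$ have smaller rank, and Lemma 3.2 fills $(i,j)$.

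*Case 3: no column in $[j-10,j+3]$ is marked.* Let $j_0$ be the last marked column before $j$. The six columns $j_0+5,\dots,j_0+10$ are slow, so $(i+4,j_0+4)$ has smaller rank than $(i,j)$. So does $(i-6,j+2)$. No column in $[j_0+1,j+3]$ is critical, and Lemma 5.2 applied to these two cells fills $(i,j)$. ∎

The next lemma shows that a correction costs only the time needed to cross the columns of one stage.

**Lemma 6.3** A stage in which the main predictor is corrected $M'$ times has $O\bigl(n+M+B(M'+1)\bigr)$ clean pulses.

*Proof:* In each epoch we keep a counter $\tau$ with the following invariant: every cell of rank less than $\tau$ in a column up to $j^+-5$ is filled. If the anchor starts the epoch in row $i_1$, set $\tau=\phi(i_1)+\psi(j^-)$. A cell of smaller rank lies in a row before $i_1$ or a column before $j^-$, so the invariant holds.

Consider a clean pulse that starts with the anchor in row $i$. Suppose first that $\phi(i)+\psi(j^+-5)<\tau$. The columns from $j^+-20$ to $j^+$ are slow, so cell $(i+10,j^+-20)$ has rank less than $\tau$. It is filled, and the anchor advances. By Lemma 6.1, this happens $O(n+M)$ times in the whole stage.

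Suppose instead that $\phi(i)+\psi(j^+-5)\ge\tau$. A cell of rank less than $\tau$ in one of the columns $j^+-4,\dots,j^+-2$ lies in a row before $i$, so the anchor has filled it. By Lemma 6.2 we may increase $\tau$ by one at the end of the pulse.

Let $i_2$ be the anchor's row at the start of the last pulse of the epoch. The number of increases in the epoch is at most
$$\phi(i_2)-\phi(i_1)+\psi(j^+)-\psi(j^-)+1 .$$
Here $\psi(j^+)-\psi(j^-)=O(B)$. Either $i_2=i_1$ or $i_2<i^*+3$. So, apart from $O(1)$ rows, $\phi(i_2)-\phi(i_1)$ counts only rows of $(i_1,i_2]$ within distance 20 of a critical row. These intervals are disjoint for different epochs, so such rows contribute $O(n)$ in all. There are at most $M'+1$ epochs, and the lemma follows. ∎

Adding up the stages gives our result.

**Theorem 6.4** Fix $\gamma>0$. Consider a network with $n$ vertices, $m$ arcs, integer capacities at most $U$, and integer costs of magnitude at most $C$. A minimum-cost circulation can be found deterministically in
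$$\tilde O\bigl(\min\{n^{3/2+\gamma},\ n^{1+\gamma}+\log U\}\bigr)$$
time on an EREW PRAM with $(m\beta)^{O(1)}$ processors. Here $\beta=\lceil\log_2(2UC)\rceil$, the notation $\tilde O$ hides powers of $\log(m\beta)$, and the constants depend on $\gamma$.

*Proof:* Choose $k\ge3/\gamma$. At most $L$ pulses are not clean. By Lemma 6.3, the number of clean pulses is
$$O\bigl((L/B+1)(n+M+B)+BM\bigr)=O\bigl((n+M)\sqrt L+L\bigr)=\tilde O\bigl(n^{3/2+5/(2k)}\bigr).$$
This gives the first bound.

For the second, treat the whole execution as one stage, with $j^-=0$ and $j^+=J$, and mark every row from 0 on. Case 1 of Lemma 6.2 never arises. The main predictor is then irrelevant, and a single counter $\tau$ serves for the whole execution. It is increased $O(I+L)$ times, and the anchor advances at most $I+1$ times. Hence there are $O(I+L)=\tilde O(\log U+n^{1+1/k})$ pulses. ∎

## 7 Concluding Remarks

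The time in Theorem 6.4 depends on $m$ only through logarithms, and parallel arcs are allowed. The theorem therefore also covers convex piecewise-linear arc costs whose integer breakpoints and slopes are listed explicitly.

We have not reached the natural limit of about $n$ steps in general. The second bound comes within $n^\gamma$ of it when capacities have $O(n)$ bits, a range that already contains the P-complete instances of [9]. The extra factor $\sqrt n$ in the first bound balances two costs: each stage pays about $n$ pulses for its anchor, and each of about $n$ corrections pays for the width of a stage. A predictor that could learn from a failed use of Lemma 4.1, before any particular arc is certified, might remove this factor.

The algorithm is far from practical. The number of processors is a polynomial of high degree, whereas the algorithm of [7] uses only $m$. That number also depends on the length of the data, so the algorithm, unlike Orlin's, is not strongly polynomial. It remains open whether the same time bound can be attained for real data with a number of processors polynomial in $m$ alone.

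## References

[1] R. K. Ahuja, A. V. Goldberg, J. B. Orlin, and R. E. Tarjan. Finding minimum-cost flows by double scaling. *Math. Programming*, 53:243–266, 1992.

[2] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Comput.*, 39:361–370, 2009.

[3] S. Baswana and S. Sen. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. *Random Structures and Algorithms*, 30:532–563, 2007.

[4] J. van den Brand, H. Gholizadeh, Y. Jiang, and T. de Vos. Parallel minimum cost flow in near-linear work and square root depth for dense instances. arXiv:2503.13274, 2025.

[5] A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, and T. Thierauf. Bipartite matching is in NC. ECCC Report TR26-100, revision 2, 2026.

[6] M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii. Faster matchings via learned duals. In *Advances in Neural Information Processing Systems 34*, 2021.

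[7] A. V. Goldberg and R. E. Tarjan. A parallel algorithm for finding a blocking flow in an acyclic network. *Inform. Process. Lett.*, 31:265–271, 1989. (Also Technical Report CS-TR-186-88, Princeton University, 1988.)

[8] A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by successive approximation. *Math. of Oper. Res.*, 15:430–466, 1990.

[9] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoret. Comput. Sci.*, 21:105–111, 1982.

[10] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *Proc. 25th Conference on Learning Theory*, 2012.

[11] A. Karczmarz and P. Pilarski. Strongly polynomial parallel maximum flow revisited. arXiv:2608.12171, 2026.

[12] R. M. Karp and V. Ramachandran. Parallel algorithms for shared-memory machines. In *Handbook of Theoretical Computer Science*, volume A, pages 869–941. Elsevier, 1990.

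[13] R. M. Karp, E. Upfal, and A. Wigderson. Constructing a perfect matching is in Random NC. *Combinatorica*, 6:35–48, 1986.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[15] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41:338–350, 1993. (Preliminary version in *Proc. 20th ACM Symp. on Theory of Computing*, 1988.)

[16] J. B. Orlin and C. Stein. Parallel algorithms for the assignment and minimum-cost flow problems. *Operations Research Letters*, 14:181–186, 1993.

[17] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5:247–255, 1985.

[18] M. Thorup and U. Zwick. Approximate distance oracles. *J. Assoc. Comput. Mach.*, 52:1–24, 2005.

[19] K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *J. Machine Learning Research*, 6:995–1018, 2005.

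[20] U. Vishkin. A parallel blocking flow algorithm for acyclic networks. *J. Algorithms*, 13:489–501, 1992.
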